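\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cl}{\operatorname{cl}}

\title{The Fixed Point of the Set-based Bellman Operator\\ as a Reachable Set: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the cost of a discounted Markov decision process (MDP) ranges over a compact set, value iteration becomes an iteration on sets of value functions. Li, Adj\'e, Garoche and A\c{c}\i kme\c{s}e proved that this iteration has a unique compact fixed point set, to which it converges in Hausdorff distance. Their proof rests on the completeness of the space of compact sets. We give a short, self-contained proof in which the fixed point set is written down directly. The value functions reachable in finitely many steps from the optimal value function of one nominal MDP form a bounded set that is exactly invariant. One inequality then shows that the closure of this set is a fixed point, that it is the only one, and that it attracts every compact set geometrically. The cost set need only be bounded. Finally, we recover the containment of Nash equilibrium value functions in single controller stochastic games.
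\end{abstract}

\section{Introduction}
Dynamic programming solves a discounted Markov decision process (MDP) by iterating its Bellman operator, whose fixed point is the optimal value function~\cite{puterman}. This presumes that the costs are known and constant. If they are estimated from data, or depend on an opponent who keeps changing its policy, the decision maker may only know a \emph{set} that contains them, and the iterates need not settle at any single value function.

For this setting, Li, Adj\'e, Garoche and A\c{c}\i kme\c{s}e~\cite{li2020fixed,li2020bounding} introduced the \emph{set-based Bellman operator}, which applies every admissible Bellman operator to every element of a set of value functions. The main theorem of~\cite{li2020bounding} states that this operator has a unique non-empty compact \emph{fixed point set}, and that set-based value iteration converges to it from any non-empty compact set. The proof verifies that the operator preserves compactness, shows that it contracts the Hausdorff distance, and applies the Banach fixed point theorem in the space of compact sets. The construction of the fixed point set is thereby delegated to the cited theorem that this space is complete.

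In this paper, we show that the completeness theorem can be dropped, and that no other theorem on limits of sets has to take its place. Start value iteration at the optimal value function $V^\circ$ of one admissible cost, let the cost vary freely, and collect all the iterates in a set $\mc{R}$. Every successor of a point of $\mc{R}$ lies in $\mc{R}$. Every point of $\mc{R}$ also has a predecessor in $\mc{R}$, because $V^\circ$ is its own predecessor. Hence $\mc{R}$ is already invariant, and the whole theorem follows by measuring distances to it. The only limit that has to be constructed is the vector $V^\circ$.

Section~\ref{sec:related} credits the ingredients and compares the argument with earlier proofs. Section~\ref{sec:setup} fixes notation and proves the one standard lemma that we need. The theorem is proved in Section~\ref{sec:set}. Sections~\ref{sec:games} and~\ref{sec:interval} apply it to stochastic games and to interval costs.

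\section{Related Research}\label{sec:related}
The authors of~\cite{li2020bounding} later shortened their proof and extended it to uncertain transition kernels~\cite{li2022value}. The theorem is also a case of Hutchinson's theorem on iterated function systems~\cite{hutchinson}, in its version for compact families of contractions, of which a brief recent proof is~\cite[Thm.~5.1]{oliveira}. Both of these shorter proofs still rely on the completeness of the space of compact sets~\cite[Thm.~3.3]{henrikson}. That result is the hardest step: a recent proof of hyperspace completeness, written with simplicity as its aim, takes four lemmas and an inductive selection of points~\cite{komara}.

Several known proofs avoid completeness and use another limiting argument instead. The \emph{coding map} proof assigns a limit point to every infinite sequence of maps, shows that this assignment is continuous, and uses compactness of the sequence space~\cite{hutchinson},~\cite[Thm.~3.7]{lesniak}. The \emph{decreasing iteration} proof intersects the images of a large compact set~\cite{hayashi,jachymski}. It needs Cantor's intersection theorem and an exchange of the operator with the intersection; for infinitely many costs, the exchange is a subsequence argument that uses compactness of the cost set and continuity in the cost. A third route takes the closure of the fixed points of \emph{all} finite compositions, whose invariance needs an approximation argument~\cite{williams,barrozo}. Our proof has none of these steps. In their place is the one-line identity~\eqref{eqn:shift}.

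The closest earlier work builds the attractor from the inside. Lasota and Myjak describe their semiattractors as the closure of the orbit of the attractor of a contracting subsystem, using topological limits of sets~\cite{lasota,myjak}. Our set $\mc{R}$ is that orbit for a subsystem with one map. Iteration from fixed points of the individual maps also appears in~\cite[Sec.~2]{mantica}, alongside the contraction principle for sets. Bessenyei and P\'enzes obtain invariant sets by order-theoretic means~\cite{minimalists}, and prove Hutchinson's theorem without hyperspace completeness by using a measure of noncompactness~\cite{blaschke}. They treat general complete metric spaces, whereas we benefit from finite dimension.

Thus neither the orbit description nor the contraction estimate, which is Hutchinson's, originates here. Our contribution is their arrangement. We use the orbit \emph{before} taking its closure, when its invariance is purely set-theoretic, and let a single estimate do all the remaining work. We are not aware of this arrangement in print, although it is elementary enough that specialists in iterated function systems may know it.

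\section{MDP and Bellman Operator}\label{sec:setup}
\textbf{Notation}: We write $[N]=\{0,\ldots,N-1\}$. For a vector or a matrix, $\norm{\cdot}$ is the largest absolute value of an entry, and inequalities hold entry-wise. Closure is denoted by $\cl$, and $H(\reals^S)$ is the family of non-empty compact subsets of $\reals^S$, i.e., the non-empty closed and bounded ones.

A discounted MDP $([S],[A],P,C,\gamma)$ consists of
\begin{enumerate}
\item a finite state set $[S]$ and a finite action set $[A]$;
\item transition probabilities $P_{s',sa}\geq 0$, with $\sum_{s'}P_{s',sa}=1$ for each pair $(s,a)$;
\item a cost matrix $C\in\reals^{S\times A}$ and a discount factor $\gamma\in(0,1)$.
\end{enumerate}
We keep $P$ and $\gamma$ fixed and let $C$ vary.

\begin{defn}[Bellman Operator]
The operator $f_C:\reals^S\to\reals^S$ is given by
\begin{equation}\label{eqn:bellman}
\big(f_C(V)\big)_s=\min_{a\in[A]}\Big\{C_{sa}+\gamma\sum_{s'\in[S]}P_{s',sa}V_{s'}\Big\},\qquad s\in[S].
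\end{equation}
\end{defn}

The following lemma is textbook material~\cite[Ch.~6]{puterman}. We prove it to keep the paper self-contained.

\begin{lem}\label{lem:standard}
For all $C,C'\in\reals^{S\times A}$ and $V,W\in\reals^S$,
\begin{equation}\label{eqn:lip}
\norm{f_C(V)-f_{C'}(W)}\leq\norm{C-C'}+\gamma\norm{V-W}.
\end{equation}
Each $f_C$ has a unique fixed point, namely $V^C=\lim_{k\to\infty} f_C^k(0)$.
\end{lem}
\begin{proof}
Replacing $(C,V)$ by $(C',W)$ changes each expression in braces in~\eqref{eqn:bellman} by at most the right side of~\eqref{eqn:lip}, so the same is true of their minimum. By~\eqref{eqn:lip}, the increments of the sequence $f_C^k(0)$ have norm at most $\gamma^k\norm{f_C(0)}$. They are summable, so the sequence converges, and its limit is fixed because $f_C$ is continuous. Two fixed points satisfy $\norm{V-W}\leq\gamma\norm{V-W}$, so they coincide.
\end{proof}

\section{Set-based Bellman Operator}\label{sec:set}
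Throughout, the cost set $\mc{C}\subset\reals^{S\times A}$ is non-empty and bounded. This includes the compact cost sets of~\cite{li2020bounding}.

\begin{defn}[Set-based Bellman Operator~\cite{li2020bounding}]
For $\mc{V}\subseteq\reals^S$, let
\[
G(\mc{V})=\{f_C(V)\ |\ C\in\mc{C},\ V\in\mc{V}\}.
\]
The set-based Bellman operator is $F_{\mc{C}}(\mc{V})=\cl G(\mc{V})$, with domain $H(\reals^S)$.
\end{defn}

For non-empty $\mc{X},\mc{Y}\subseteq\reals^S$, the point-to-set distance and the Hausdorff distance are
\[
d(V,\mc{Y})=\inf_{W\in\mc{Y}}\norm{V-W},\qquad
d_H(\mc{X},\mc{Y})=\max\Big\{\sup_{V\in\mc{X}}d(V,\mc{Y}),\ \sup_{W\in\mc{Y}}d(W,\mc{X})\Big\}\in[0,\infty].
\]
We use only three immediate consequences of this definition. Replacing a set by its closure does not change $d_H$. Closed sets at distance zero are equal. If $\mc{Y}$ is bounded, then $d_H(\mc{X},\mc{Y})$ is finite exactly when $\mc{X}$ is bounded.

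\subsection{Construction of the fixed point set}
Choose any $C^\circ\in\mc{C}$, and let $V^\circ$ be the fixed point of $f_{C^\circ}$. Its \emph{reachable set} is
\[
\mc{R}=\bigcup_{k\geq0}G^k(\{V^\circ\}).
\]

\begin{prop}\label{prop:reach}
The set $\mc{R}$ satisfies $G(\mc{R})=\mc{R}$ and is bounded.
\end{prop}
\begin{proof}
Since $V^\circ\in G(\{V^\circ\})$, the term $k=0$ of the union is redundant. Therefore
\begin{equation}\label{eqn:shift}
G(\mc{R})=\bigcup_{k\geq1}G^k(\{V^\circ\})=\mc{R}.
\end{equation}
Let $r=\sup_{C\in\mc{C}}\norm{C-C^\circ}/(1-\gamma)$. If $\norm{V-V^\circ}\leq r$ and $C\in\mc{C}$, then~\eqref{eqn:lip} gives
\[
\norm{f_C(V)-V^\circ}=\norm{f_C(V)-f_{C^\circ}(V^\circ)}\leq(1-\gamma)r+\gamma r=r.
\]
By induction, $\mc{R}$ lies in the closed ball of radius $r$ around $V^\circ$.
\end{proof}

We can now prove the main theorem of~\cite[Sec.~4.1]{li2020bounding}, together with a formula for the fixed point set and a rate of convergence.

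\begin{thm}\label{thm:main}
The operator $F_{\mc{C}}$ maps $H(\reals^S)$ into itself and has exactly one fixed point there, namely $\mc{V}^\star=\cl\mc{R}$. For every $\mc{V}^0\in H(\reals^S)$, the iterates $\mc{V}^{k+1}=F_{\mc{C}}(\mc{V}^k)$ satisfy
\[
d_H(\mc{V}^k,\mc{V}^\star)\leq\gamma^k\,d_H(\mc{V}^0,\mc{V}^\star)\longrightarrow0.
\]
\end{thm}
\begin{proof}
By Proposition~\ref{prop:reach}, $\mc{V}^\star\in H(\reals^S)$. For $C\in\mc{C}$, $V\in\reals^S$ and non-empty $\mc{Y}\subseteq\reals^S$, inequality~\eqref{eqn:lip} gives
\begin{equation}\label{eqn:point}
d\big(f_C(V),G(\mc{Y})\big)\leq\inf_{W\in\mc{Y}}\norm{f_C(V)-f_C(W)}\leq\gamma\,d(V,\mc{Y}).
\end{equation}
Let $\mc{V}\in H(\reals^S)$. Apply~\eqref{eqn:point} to all $V\in\mc{V}$ with $\mc{Y}=\mc{R}$, and to all $V\in\mc{R}$ with $\mc{Y}=\mc{V}$. This yields $d_H(G(\mc{V}),G(\mc{R}))\leq\gamma\,d_H(\mc{V},\mc{R})$. Since $G(\mc{R})=\mc{R}$ and closures do not affect $d_H$,
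\begin{equation}\label{eqn:key}
d_H\big(F_{\mc{C}}(\mc{V}),\mc{V}^\star\big)\leq\gamma\,d_H(\mc{V},\mc{V}^\star)<\infty.
\end{equation}
Each claim is read off from~\eqref{eqn:key}.
\begin{enumerate}
\item \emph{Compactness.} The non-empty closed set $F_{\mc{C}}(\mc{V})$ is at finite distance from $\mc{V}^\star$, so it is bounded.
\item \emph{Existence.} For $\mc{V}=\mc{V}^\star$ the bound is zero, so $F_{\mc{C}}(\mc{V}^\star)=\mc{V}^\star$.
\item \emph{Uniqueness.} If $F_{\mc{C}}(\mc{V})=\mc{V}$, then $(1-\gamma)\,d_H(\mc{V},\mc{V}^\star)\leq0$, so $\mc{V}=\mc{V}^\star$.
\item \emph{Convergence.} Apply~\eqref{eqn:key} to $\mc{V}^0,\ldots,\mc{V}^{k-1}$ in turn.\qedhere
\end{enumerate}
\end{proof}

\begin{rem}
The proof applies to any non-empty family $\{h_m\}$ of $\gamma$-contractions of $\reals^S$ for which $\delta=\sup_m\norm{h_m(V^\circ)-V^\circ}$ is finite, where $V^\circ$ is the fixed point of one member. The only change is to take $r=\delta/(1-\gamma)$. In particular, the transition kernel may vary along with the cost, as in~\cite{li2022value}.
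\end{rem}

\subsection{Value iteration under changing costs}
By uniqueness, $\cl\mc{R}$ does not depend on the nominal cost $C^\circ$. So $\mc{V}^\star$ consists of exactly those value functions that can be approached arbitrarily closely by solving one admissible MDP and then continuing value iteration with changing costs. The containment results of~\cite[Sec.~4.2]{li2020bounding} follow directly from~\eqref{eqn:point}.

\begin{cor}\label{cor:traj}
Let $V^{k+1}=f_{C^k}(V^k)$, with $V^0\in\reals^S$ and $C^k\in\mc{C}$ arbitrary. Then $d(V^k,\mc{V}^\star)\leq\gamma^k d(V^0,\mc{V}^\star)$, and every limit point of $\{V^k\}$ lies in $\mc{V}^\star$. In particular, $V^C\in\mc{V}^\star$ for all $C\in\mc{C}$.
\end{cor}
\begin{proof}
Iterate~\eqref{eqn:point} with $\mc{Y}=\mc{R}=G(\mc{R})$, and note that $d(\cdot,\mc{R})=d(\cdot,\mc{V}^\star)$. A limit point is then at distance zero from the closed set $\mc{V}^\star$. For the last claim, take $C^k=C$ and $V^0=V^C$.
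\end{proof}

\section{Stochastic Games}\label{sec:games}
In a two player \emph{single controller game}, the kernel $P$ depends only on the action $a$ of player one, whose cost $D_{sab}$ also depends on the action $b$ of player two. Stationary policies $\pi_1,\pi_2$ assign to each state a probability distribution over the respective player's actions. Against $\pi_2$, player one faces the cost matrix $C^1_{sa}(\pi_2)=\sum_b\pi_2(s,b)D_{sab}$. Its value function $V(\pi_1,\pi_2)$ is the fixed point of the order preserving $\gamma$-contraction
\[
(T_{\pi_1,\pi_2}V)_s=\sum_{a\in[A]}\pi_1(s,a)\Big(C^1_{sa}(\pi_2)+\gamma\sum_{s'\in[S]}P_{s',sa}V_{s'}\Big).
\]
At a \emph{Nash equilibrium} $(\pi_1^\star,\pi_2^\star)$, we have $V(\pi_1^\star,\pi_2^\star)\leq V(\pi_1,\pi_2^\star)$ for every $\pi_1$, and the analogous condition holds for player two. We recover the second theorem of~\cite{li2020bounding}.

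\begin{thm}
If $(\pi_1^\star,\pi_2^\star)$ is a Nash equilibrium and $C^1(\pi_2^\star)\in\mc{C}$, then $V(\pi_1^\star,\pi_2^\star)\in\mc{V}^\star$.
\end{thm}
\begin{proof}
Let $C=C^1(\pi_2^\star)$. An average is at least a minimum, so $T_{\pi_1,\pi_2^\star}V^C\geq V^C$ for every $\pi_1$. Equality holds if $\pi_1$ selects a minimizing action of $f_C(V^C)$ in each state. Iterating gives $V(\pi_1,\pi_2^\star)\geq V^C$, with equality for that policy. Hence $V(\pi_1^\star,\pi_2^\star)=V^C$, which lies in $\mc{V}^\star$ by Corollary~\ref{cor:traj}.
\end{proof}

\section{Application to Interval Cost Sets}\label{sec:interval}
The formula $\mc{V}^\star=\cl\mc{R}$ also gives the bounds for interval costs studied in~\cite{givan,li2020bounding}.

\begin{prop}\label{prop:interval}
Let $\mc{C}=[\underline{C},\overline{C}]$, and let $\underline{V},\overline{V}$ be the fixed points of $f_{\underline{C}},f_{\overline{C}}$. Then $[\underline{V},\overline{V}]$ is the smallest interval set that contains $\mc{V}^\star$.
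\end{prop}
\begin{proof}
The vector $f_C(V)$ is non-decreasing in both $C$ and $V$. Hence $\underline{V}\leq\overline{V}$ by Lemma~\ref{lem:standard}, and $G$ maps $[\underline{V},\overline{V}]$ into itself. With $C^\circ=\underline{C}$, this closed interval contains $\mc{R}$, and therefore $\mc{V}^\star$. Both endpoints lie in $\mc{V}^\star$ by Corollary~\ref{cor:traj}.
\end{proof}

\begin{exmp}
Take two states, one action and $\gamma=1/2$, and let both states move to state $0$. For $\mc{C}=[0,1]\times\{0\}$ and $C=(c,0)$, we have $f_C(V)=(c+V_0/2,\ V_0/2)$. Starting from $V^\circ=0$, the first coordinate ranges over $[0,2-2^{1-k}]$ after $k$ steps. Thus
\[
\mc{R}=\{(c+v,\,v)\ |\ 0\leq c\leq1,\ 0\leq v<1\},
\]
which is invariant but not closed. Its closure $\mc{V}^\star$ is a parallelogram, a proper subset of $[\underline{V},\overline{V}]=[0,2]\times[0,1]$. The identification of $\mc{V}^\star$ with an interval set in~\cite[Sec.~6]{li2020bounding} should therefore be read in the sense of Proposition~\ref{prop:interval}. The bounds derived there remain valid and tight.
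\end{exmp}

\section{Conclusion}
The fixed point set of the set-based Bellman operator is the closure of the set that value iteration can reach from any one optimal value function. Because this reachable set is exactly invariant, existence, uniqueness and geometric convergence all follow from inequality~\eqref{eqn:key}. Neither the completeness of the space of compact sets nor the compactness of the cost set is needed.

\begin{thebibliography}{99}

\bibitem{barrozo}
M.~F. Barrozo and U.~Molter.
\newblock Countable contraction maps in metric spaces: invariant sets and measures.
\newblock arXiv:1307.1090, 2013.

\bibitem{minimalists}
M.~Bessenyei and E.~P\'enzes.
\newblock Fractals for minimalists.
\newblock {\em Aequationes Math.}, 94(3):595--603, 2020.

\bibitem{blaschke}
M.~Bessenyei and E.~P\'enzes.
\newblock Hutchinson without Blaschke: an alternative way to fractals.
\newblock {\em Expo. Math.}, 39, 2021.

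\bibitem{givan}
R.~Givan, S.~Leach, and T.~Dean.
\newblock Bounded-parameter Markov decision processes.
\newblock {\em Artif. Intell.}, 122(1--2):71--109, 2000.

\bibitem{hayashi}
S.~Hayashi.
\newblock Self-similar sets as Tarski's fixed points.
\newblock {\em Publ. RIMS, Kyoto Univ.}, 21:1059--1066, 1985.

\bibitem{henrikson}
J.~Henrikson.
\newblock Completeness and total boundedness of the Hausdorff metric.
\newblock {\em MIT Undergraduate J. Math.}, 1:69--80, 1999.

\bibitem{hutchinson}
J.~E. Hutchinson.
\newblock Fractals and self similarity.
\newblock {\em Indiana Univ. Math. J.}, 30(5):713--747, 1981.

\bibitem{jachymski}
J.~Jachymski, L.~Gajek, and P.~Pokarowski.
\newblock The Tarski--Kantorovitch principle and the theory of iterated function systems.
\newblock {\em Bull. Austral. Math. Soc.}, 61:247--261, 2000.

\bibitem{komara}
J.~Komara.
\newblock On completeness of Hausdorff hyperspaces.
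\newblock arXiv:2505.06571, 2025.

\bibitem{lasota}
A.~Lasota and J.~Myjak.
\newblock Semifractals.
\newblock {\em Bull. Polish Acad. Sci. Math.}, 44:5--21, 1996.

\bibitem{lesniak}
K.~Le\'sniak, N.~Snigireva, and F.~Strobin.
\newblock Weakly contractive iterated function systems and beyond: a manual.
\newblock arXiv:2004.11057, 2020.

\bibitem{li2020bounding}
S.~H.~Q. Li, A.~Adj\'e, P.-L. Garoche, and B.~A\c{c}\i kme\c{s}e.
\newblock Bounding fixed points of set-based Bellman operator and Nash equilibria of stochastic games.
\newblock arXiv:2001.07889, 2020.

\bibitem{li2020fixed}
S.~H.~Q. Li, A.~Adj\'e, P.-L. Garoche, and B.~A\c{c}\i kme\c{s}e.
\newblock Fixed points of the set-based Bellman operator.
\newblock arXiv:2001.04535, 2020.

\bibitem{li2022value}
S.~H.~Q. Li, A.~Adj\'e, P.-L. Garoche, and B.~A\c{c}\i kme\c{s}e.
\newblock Set-based value operators for non-stationary and uncertain Markov decision processes.
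\newblock arXiv:2207.07271, 2022.

\bibitem{mantica}
G.~Mantica and R.~Peirone.
\newblock Attractors of iterated function systems with uncountably many maps.
\newblock arXiv:1506.08033, 2015.

\bibitem{myjak}
J.~Myjak and T.~Szarek.
\newblock Attractors of iterated function systems and Markov operators.
\newblock {\em Abstr. Appl. Anal.}, 2003(8):479--502, 2003.

\bibitem{oliveira}
E.~R. Oliveira and R.~R. Souza.
\newblock The Hutchinson--Barnsley theory for iterated function systems with general measures.
\newblock arXiv:2505.09560, 2025.

\bibitem{puterman}
M.~L. Puterman.
\newblock {\em Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
\newblock Wiley, 1994.

\bibitem{williams}
R.~F. Williams.
\newblock Composition of contractions.
\newblock {\em Bol. Soc. Brasil. Mat.}, 2(2):55--59, 1971.

\end{thebibliography}
\end{document}
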